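# LIMITS OF SPATIAL ADAPTATION FOR POSTERIOR DISTRIBUTIONS UNDER POINTWISE RISKS WHEN THE NOISE LEVEL IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study equispaced nonparametric regression in which the errors have a known smooth log-concave shape and an unknown scale in a compact interval. Simple estimators adapt to the local Hölder smoothness at every point. We show that a posterior distribution cannot always do the same, whatever the prior. Suppose that location and scale are not orthogonal parameters, as happens for the mean curve under certain skewed errors and for every quantile curve except the median under Gaussian errors. If the pointwise posterior $l^2$-risk has the optimal exponent at design points of smoothness $s$, then the worst-case posterior error at arbitrarily smooth points is at least of order $n^{-2s/(4s+1)}$. Hence no prior, even one depending on $n$, is spatially adaptive over a range $[s_1,s_2]$ with $s_2>2s_1$ under posterior $l^u$-risk, $u\ge2$, and the loss is a power of $n$. For Gaussian errors we construct a prior that attains the bound up to a logarithmic factor, so the threshold $2s_1$ is exact. For centred errors, a Gaussian working likelihood with a spike-and-slab wavelet prior adapts over any compact range, including cases in which the correct likelihood fails with every prior.

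*Key words and phrases:* Bayesian inference, nonparametric regression, parameter orthogonality, pointwise risk, spatial adaptation, wavelets.

## 1. Introduction

A main attraction of wavelet thresholding and of variable bandwidth methods is *spatial adaptation*: their accuracy at a point is governed by the smoothness of the response function at that point, however rough the function is elsewhere. The only cost is a logarithmic factor (see, e.g., Lepski (1990), Brown and Low (1996), Lepski, Mammen and Spokoiny (1997), and Cai (2003)).

Much work has asked whether Bayesian procedures share these pointwise properties. Abramovich, Angelini and De Canditiis (2007) studied Bayesian wavelet rules in Gaussian white noise. Bochkina and Sapatinas (2009) studied Bayes factor estimators under pointwise $l^u$-risks, with errors that need not be normal. Their theory takes the error model as given, while their numerical study places a prior on the noise level. For the whole posterior distribution, Hoffmann, Rousseau and Schmidt-Hieber (2015) obtained adaptation in the supremum norm, and asked whether adaptive priors can be built for a general experiment and loss. Ročková and Rousseau (2024) proved spatial adaptation for spike-and-slab priors under Gaussian noise.

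The known negative results are of a different kind. Zhao (2000), Li and Zhao (2002), and Arbel, Gayraud and Rousseau (2013) showed that particular families of priors are suboptimal. The trade-offs of Cai, Low and Zhao (2007) bind Bayesian and frequentist estimators alike. Closest in spirit to our work, Ritov, Bickel, Gamst and Kleijn (2014) showed how priors that are not tailored to a functional can fail to estimate it. It is also known that one part of a Bayesian model can contaminate another through a shared parameter (Liu, Bayarri and Berger (2009)). This is usually attributed to misspecification, or to a poor choice of prior.

This paper shows that, in a correctly specified regression model, an unknown noise level can make spatial adaptation impossible for *every* prior. The errors have a known smooth log-concave shape, the noise level lies in a compact interval, and posterior distributions are judged by their pointwise $l^u$-risks, $u\ge2$, uniformly over the design points. We prove that:

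(a) if location and scale are not orthogonal, no prior adapts over $[s_1,s_2]$ when $s_2>2s_1$, although a simple estimator does;

(b) for Gaussian errors this threshold is exact;

(c) with or without orthogonality, a posterior that is optimal at points of smoothness $s$ cannot locate the noise level at a rate faster than $n^{-2s/(4s+1)}$, even over functions known to be constant on an interval;

(d) for centred errors, a Gaussian working likelihood restores adaptation.

The mechanism is as follows. A posterior that is accurate at each smooth point has to ignore oscillations too weak to be detected locally. Their energy is then attributed to the noise, and the inflated noise level moves the curve everywhere. The main task is to show that no prior can undo this effect.

In Section 2 we describe the model and the frequentist benchmark. In Section 3 we define posterior risks, two priors and our assumptions. Section 4 contains the main results, and Section 5 discusses Besov membership. All proofs are in the Appendix.

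## 2. Rates of Convergence with Unknown Noise Level and Under Pointwise Risks

Consider the model

$$Y_i=f(t_i)+\sigma Z_i,\qquad t_i=i/n,\quad i=1,\ldots,n,\tag{2.1}$$

where the $Z_i$ are independent copies of a variable $Z$ with known log-concave density $\varphi$. The noise level $\sigma\in\Sigma=[\sigma_-,\sigma_+]$ is unknown, with $0<\sigma_-<\sigma_+<\infty$. The centring of $\varphi$ determines the meaning of $f$. It is the mean curve if $\mathbb EZ=0$, and the $\tau$-quantile curve if $P(Z\le0)=\tau$.

Fix $A>0$. For $s>0$ and $t\in[0,1]$, the local Hölder class $\mathcal F(s,t)$ consists of the functions with $\|f\|_\infty\le A$ for which some polynomial $P$ of degree less than $s$ satisfies

$$|f(x)-P(x)|\le A|x-t|^s,\qquad x\in[0,1].\tag{2.2}$$

We write $\sup_{(s)}$ for the supremum over $t\in\{t_1,\ldots,t_n\}$, $f\in\mathcal F(s,t)$ and $\sigma\in\Sigma$.

**Theorem 1.** [benchmark] *Let $1\le u<\infty$ and let $M$ be a positive integer. There is an estimator $\hat f$ such that, for every $s\in(0,M]$,*

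$$\sup_{(s)}\mathbb E|\hat f(t)-f(t)|^u=O\Big(\Big(\frac{\log n}{n}\Big)^{us/(2s+1)}\Big).\tag{2.3}$$

This is a routine application of Lepski's method; compare Reiss, Rozenholc and Cuenod (2009). It is included to show that the unknown $\sigma$ costs a frequentist nothing in rate.

## 3. Bayesian Models and Pointwise Posterior Risks

### 3.1. Posterior risk

A *prior* $\Pi_n$ is any probability distribution for $(f(t_1),\ldots,f(t_n),\sigma)$ on $\mathbb R^n\times\Sigma$. It may depend on $n$, on $u$ and on the smoothness range, and it may couple $f$ and $\sigma$ in any way. Unless stated otherwise, the posterior $\Pi_n(\cdot\mid Y)$ is computed from the true likelihood of (2.1). Its maximal pointwise $l^u$-risk is

$$R_n^u(\Pi_n,s)=\sup_{(s)}\ \mathbb E\int|\tilde f(t)-f(t)|^u\,d\Pi_n(\tilde f,\tilde\sigma\mid Y).\tag{3.1}$$

For $u=2$, the expectation is the mean squared error of the posterior mean plus the expected posterior variance.

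We call $(\Pi_n)$ *spatially adaptive over $[s_1,s_2]$* under $l^u$-risk if

$$R_n^u(\Pi_n,s)\le n^{-us/(2s+1)+o(1)}\quad\text{for every }s\in[s_1,s_2].\tag{3.2}$$

This asks only for the exponent in (2.3).

### 3.2. Two wavelet priors

Fix $s>0$ and an integer $M\ge s$, and put

$$\delta_n=n^{-2s/(4s+1)}.\tag{3.3}$$

Take a *block* of consecutive design points. Split it into two *cells* whose sizes differ by at most one, and split these in turn. Stop at the first generation in which every cell has at most $1/\delta_n$ points.

We use a discrete version of the basis of Alpert (1993), in which "polynomial" means polynomial of degree less than $M$. It has $M$ scaling vectors, which span the polynomials on the block. For each cell that is split, including the block itself, it has $M$ wavelet vectors. These vanish off the cell, are polynomial on each half, and are orthogonal to the polynomials on the cell. Together the vectors $e$ form an orthonormal basis of the piecewise polynomials on the finest cells. Their coefficients receive independent priors

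$$\omega_e\sim(1-n^{-B})\,\delta_0+n^{-B}N(0,n),\tag{3.4}$$

where $\delta_0$ is the point mass at zero and $B$ is a large constant.

The prior $\Pi_n^\circ$ uses a single block containing all design points, and sets $f=\sum_e\omega_ee$ and $\sigma=\sigma_+$.

The prior $\Pi_n^*$ uses $N=\lceil n^{1/(4s+1)}\rceil$ blocks whose sizes differ by at most one. Block $b$ has a variance $\nu_b$, taken from a grid of $n$ equally spaced points spanning $[\sigma_-^2,\sigma_+^2]$. If $N_x$ is the number of blocks with variance $x$, then

$$\Pi_n^*(\nu_1,\ldots,\nu_N)\propto\prod_x(N_x!)^{\Lambda},\qquad\Lambda=(\log n)^4.\tag{3.5}$$

Weights of this type appear in the powered Chinese restaurant process of Lu, Li and Dunson (2018). Given the variances, set

$$\sigma^2=\min_b\nu_b,\qquad f(t_i)=\sum_e\omega_ee(t_i)+\zeta_i-\sigma\,\mathbb EZ,\tag{3.6}$$

where the $\zeta_i$ are independent and $\zeta_i\sim N(0,\nu_b-\sigma^2)$ in block $b$. The $\zeta_i$ absorb roughness that would otherwise inflate $\sigma$. The weights (3.5) make them vanish in blocks that contain a smooth point.

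### 3.3. Assumptions

**(S1)** $\varphi=e^{-V}$, where $V$ is convex and four times continuously differentiable on $\mathbb R$, and $V''$, $V'''$ and $V''''$ are bounded.

**(S2)** $\kappa:=\mathbb E\{ZV''(Z)\}/\mathbb EV''(Z)\ne0$.

Assumption (S2) says that the Fisher information matrix for location and scale is not diagonal. That is, the two parameters are not orthogonal in the sense of Cox and Reid (1987). Here are two examples, both satisfying (S1).

- For $Z\sim N(\mu,1)$ we have $\kappa=\mu$. Thus (S2) holds for every Gaussian quantile curve except the median.
- Take the generalized logistic density proportional to $e^{\alpha x}(1+e^x)^{-\alpha-\beta}$, with $\alpha,\beta>0$, and shift it to have mean zero. Weighting by $V''$ raises both $\alpha$ and $\beta$ by one, which gives $\kappa=1/\alpha-1/\beta$. Thus (S2) holds for the mean curve whenever these errors are skewed.

## 4. Pointwise Optimality of Posterior Distributions

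### 4.1. Arbitrary priors

**Theorem 2.** *Assume* (S1), *and let $s>0$. Let $(\Pi_n)$ be any sequence of priors such that*

$$R_n^2(\Pi_n,s)=O(\delta_nn^{-\gamma})\quad\text{for some }\gamma>0.\tag{4.1}$$

*There is a constant $c>0$, depending only on $\varphi$ and $\Sigma$, with the following properties.*

1. *If* (S2) *holds then, for every $s'>0$ and $u\ge1$, and all large $n$,*
$$R_n^u(\Pi_n,s')\ge(c\,\delta_n)^u.$$
2. *Whether or not* (S2) *holds,*
$$\liminf_{n\to\infty}\ \sup\ \mathbb E\,\Pi_n\big(|\tilde\sigma-\sigma|>c\,\delta_n\mid Y\big)\ge\tfrac12,$$
*where the supremum is over $\sigma\in\Sigma$ and over the functions with $\|f\|_\infty\le A$ that are constant on $[3/4,1]$.*

Condition (4.1) is much weaker than optimality at smoothness $s$, which would give $R_n^2(\Pi_n,s)\le n^{-2s/(2s+1)+o(1)}$. The barrier $\delta_n$ is the usual rate for smoothness $2s$.

**Corollary 1.** *Assume* (S1) *and* (S2), *and let $2\le u<\infty$ and $s_2>2s_1>0$. No sequence of priors is spatially adaptive over $[s_1,s_2]$ under $l^u$-risk.*

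**Remark 1.** Over the functions in part 2, the last quarter of the observations gives a $\sqrt n$-consistent estimator of $\sigma$. Part 2 applies to ordinary Gaussian mean regression. There it shows that (4.1) excludes a Bernstein–von Mises theorem for $\sigma$ that is uniform over these functions. For such theorems under global smoothness, see de Jonge and van Zanten (2013).

**Remark 2.** Theorem 2 extends to priors that let $\tilde\sigma$ range over $(0,\infty)$, under one further hypothesis: $\mathbb E\,\Pi_n(|\tilde\sigma-\sigma|>\delta_n^{1/2}n^{-\gamma}\mid Y)\to0$ uniformly over $f\in\mathcal F(s,1)$ and $\sigma\in\Sigma$.

**Remark 3.** For priors on uniformly bounded functions, Theorem 2 also rules out pointwise posterior contraction at the adaptive rates in the setting of Corollary 1, if the expected remaining mass is uniformly $O(n^{-1/2})$. Indeed, such a remainder adds only $O(n^{-1/2})$ to $R_n^1$ and $R_n^2$. We make no claim about contraction with a slowly vanishing remainder, or about point estimators taken from a posterior whose spread violates (4.1).

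### 4.2. The Gaussian likelihood

For Gaussian errors, the bound in part 1 of Theorem 2 is attained up to a logarithmic factor.

**Theorem 3.** *Let $Z\sim N(\mu,1)$, let $1\le u<\infty$, and take $B$ large enough. For every $s'\in[s,M]$,*

$$R_n^u(\Pi_n^*,s')=O\Big(\Big(\frac{\log n}{n}\Big)^{us'/(2s'+1)}+(\delta_n\log^3n)^u\Big),$$

*and $\sup_{(s')}\mathbb E\,\Pi_n^*(|\tilde\sigma-\sigma|>\delta_n\log^3n\mid Y)\to0$.*

The next result follows from standard spike-and-slab arguments (compare Hoffmann, Rousseau and Schmidt-Hieber (2015)). It is stated for its contrast with Corollary 1.

**Theorem 4.** *Let $\varphi$ be log-concave with $\mathbb EZ=0$, let $1\le u<\infty$, and take $B$ large enough. Compute the posterior of $\Pi_n^\circ$ as if $Z\sim N(0,1)$, and evaluate its risk under the true model. For every $s'\in[s,M]$,*

$$R_n^u(\Pi_n^\circ,s')=O\Big(\Big(\frac{\log n}{n}\Big)^{us'/(2s'+1)}\Big).$$

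For centred skewed logistic errors and $s_2>2s_1$, therefore, the wrong likelihood succeeds and the right one cannot. For Gaussian errors we obtain a complete answer.

**Corollary 2.** *Let $Z\sim N(\mu,1)$, $2\le u<\infty$ and $0<s_1<s_2<\infty$. A sequence of priors that is spatially adaptive over $[s_1,s_2]$ under $l^u$-risk exists if and only if $\mu=0$ or $s_2\le2s_1$.*

**Remark 4.** A factor of two in smoothness also limits adaptive confidence balls (Robins and van der Vaart (2006)). That limit applies to every method. The present one applies to posterior distributions and, by Theorem 1, not to estimators in general.

**Remark 5.** We have proved attainability of the range $s_2\le2s_1$ with the true likelihood only for Gaussian errors.

## 5. Besov Membership

Bochkina and Sapatinas (2009) found that their conditions for non-adaptive pointwise optimality conflict with their conditions for *a-priori* Besov membership, and suggested enlarging the set of functions. No enlargement removes the obstruction in Theorem 2, since the prior on $f$ is unrestricted. Nor is it removed by a small amount of global regularity in the true function.

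**Proposition 1.** *Let $0<r<s/(4s+1)$ and $1\le p,q\le\infty$. Theorem 2 remains true when every function class in its hypothesis and conclusions is intersected with a fixed ball, centred at zero, in $B^r_{p,q}[0,1]$.*

## Appendix

We write $\lesssim$ for inequality up to a constant independent of $n$, take $n$ large, and abbreviate $\delta=\delta_n$. Log-concave densities have exponential tails.

We use the standard fact that a polynomial of degree less than $M$ satisfies $\max P(t_i)^2\lesssim m^{-1}\sum P(t_i)^2$ over any $m$ consecutive design points. Consequently, the matrix of the orthogonal projection on such polynomials has entries $O(1/m)$. Also, a basis vector attached to a cell of size $m$ has entries $O(m^{-1/2})$.

### A.1. Proof of Theorem 1

Let $m$ run over the powers of two in $[\log n,n]$, and choose $m$ consecutive design points containing $t$. Group them in adjacent pairs. Let $\hat\sigma_m$ be the mean absolute difference of the responses within pairs, divided by $\mathbb E|Z_1-Z_2|$. Let $T_m$ be the value at $t$ of the least squares polynomial, minus $\hat\sigma_m\mathbb EZ$.

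The polynomial in (2.2) is bounded by $2A$, so its derivative is bounded. Hence $T_m$ has bias $O((m/n)^s+1/n)$. By Bernstein's inequality there is a $K$, independent of $s$, such that with probability $1-O(n^{-u})$,

$$|T_m-f(t)|\le K\{(m/n)^s+v_m\}\quad\text{for all }m,\qquad v_m=(\log n/m)^{1/2}.$$

Let $\hat m$ be the largest $m$ with $|T_m-T_{m'}|\le4Kv_{m'}$ for all $m'\le m$. Let $m_*$ be the largest $m$ with $(m/n)^s\le v_m$. On the event above, $\hat m\ge m_*$ and

$$|T_{\hat m}-f(t)|\le6Kv_{m_*}\lesssim(\log n/n)^{s/(2s+1)}.$$

Truncating $T_{\hat m}$ to $[-A,A]$ gives (2.3). ∎

### A.2. Proof of Theorem 2

Write $\Pi=\Pi_n$ and $\theta=(f,\sigma)$. Let $P_\theta$ and $p_\theta$ be the law and density of the data. The following identity is a likelihood form of the monotonicity of posterior means in exponential families (see, e.g., Brown (1986)).

**Lemma 1.** *Let $Y^0$ and $Y^1$ be two data vectors with any joint law. Given both, draw $\theta^0\sim\Pi(\cdot\mid Y^0)$ and $\theta^1\sim\Pi(\cdot\mid Y^1)$ independently. Then*

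$$\mathbb E\,\frac{p_{\theta^0}(Y^1)\,p_{\theta^1}(Y^0)}{p_{\theta^0}(Y^0)\,p_{\theta^1}(Y^1)}=1.$$

*Proof.* Let $m=\int p_\theta\,d\Pi$. Given the data, the expectation equals $\{m(Y^1)/m(Y^0)\}\{m(Y^0)/m(Y^1)\}$. ∎

The scores for location and scale are $\psi_1(y)=V'(y)$ and $\psi_2(y)=yV'(y)-1$. Put

$$I_{kl}=\mathbb E\psi_k(Z)\psi_l(Z),\quad D_k=\tfrac12\mathbb E\psi_k''(Z),\quad I=I_{22}-\kappa I_{12},\quad D=D_2-\kappa D_1.$$

For $g$ and $g'$ of polynomial growth, integration by parts gives

$$\mathbb Eg'(Z)=\mathbb Eg(Z)\psi_1(Z),\qquad\mathbb EZg'(Z)=\mathbb Eg(Z)\psi_2(Z).\tag{A.1}$$

In particular $\kappa=I_{12}/I_{11}$, and so $\mathbb E(Z-\kappa)V'(Z)^2=0$.

**Lemma 2.** *Under* (S1), *$I>0$ and $D>0$.*

*Proof.* The function $g=\psi_2-\kappa\psi_1$ is continuous and $g(\kappa)=-1$. Hence $I=\mathbb Eg(Z)^2>0$. Applying (A.1) first to $g'$ and then to $(z-\kappa)V'(z)^2$ gives

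$$2D=I_{11}+\mathbb E(Z-\kappa)V'(Z)V''(Z)=\tfrac12\{I_{11}+\mathbb E(Z-\kappa)V'(Z)^3\}.$$

The last expectation equals $\mathbb E[(Z-\kappa)\{V'(Z)-V'(\kappa)\}V'(Z)^2]$, which is nonnegative by convexity. ∎

**Step 1. Choice of a noise level.** Decreasing $\gamma$ if necessary, assume that

$$\eta:=\delta n^{-\gamma/2}\ge\delta^{3/2}.$$

Note that $n\eta\ge n\delta^2=n^{1/(4s+1)}$. Let

$$S=\Big\{\theta:\ n^{-1}\sum_if(t_i)^2\le\eta\Big\}.$$

Applying (4.1) at $f=0$ shows that $\Pi(S)>0$. Let $\Pi_S=\Pi(\cdot\mid S)$. Divide $\Sigma$ into $\lceil\eta^{-1/2}\rceil$ equal intervals, and choose one, $\Sigma_0$, of largest $\Pi_S$-probability.

We change units so that the midpoint of $\Sigma_0$ is 1. This multiplies $A$, the risks and the bound defining $S$ by bounded factors, which affects only constants. Put $\beta=\sigma-1$ and $r_i=|f(t_i)|+|\beta|$. The set $S_0=S\cap\{\sigma\in\Sigma_0\}$ satisfies

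$$\Pi_S(S_0)\gtrsim\eta^{1/2},\qquad\sup_{\theta\in S_0}\sum_ir_i^2\lesssim n\eta.\tag{A.2}$$

**Step 2. Two coupled data sets.** Let $\epsilon=\delta^{1/2}$ and $\chi_i=\mathbb I(t_i\le1/2)$. Let $\xi_i$ be independent fair signs, independent of the errors. Random perturbations of this kind are familiar from lower bounds for variance estimation (Wang, Brown, Cai and Levine (2008)).

Fix an infinitely differentiable $w\ge0$, supported in $[3/4,1]$, with $\int w=1$. For numbers $a,b=O(\delta)$, to be chosen in Step 7, define

$$Y_i^0=Z_i,\qquad Y_i^1=c_i+\epsilon\xi_i\chi_i+(1+b)Z_i,\qquad c_i=\frac{aw(t_i)-I_{12}b-D_1\delta\chi_i}{I_{11}}.$$

Since $\delta=o(\eta^{1/2})$, the noise level $1+b$ is admissible. Let $Q^j=\prod_iQ_i^j$ be the law of $Y^j$, and draw $\theta^j=(f^j,\sigma^j)$ as in Lemma 1.

Put $\Delta_i=Y_i^1-Y_i^0$. For both $j=0$ and $j=1$, conditionally on $Y_i^j=y$,

$$|\Delta_i|\lesssim\epsilon+\delta|y|,\qquad|\mathbb E(\Delta_i\mid Y_i^j=y)|\lesssim\delta(1+|y|).\tag{A.3}$$

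For $j=0$ this is immediate. For $j=1$ we have $\Delta_i=(by+c_i+\epsilon\xi_i\chi_i)/(1+b)$, and the conditional log odds of $\xi_i$ are $O(\epsilon(1+|y|))$.

Taylor's formula and (A.1) give

$$\mathbb E\{\psi_k(Y_i^1)-\psi_k(Y_i^0)\}=I_{k1}c_i+I_{k2}b+D_k\delta\chi_i+O(\delta^{3/2}).$$

By the choice of $c_i$,

$$\begin{aligned}\mathbb E\{\psi_1(Y_i^1)-\psi_1(Y_i^0)\}&=aw(t_i)+O(\delta^{3/2}),\\ n^{-1}\sum_i\mathbb E\{\psi_2(Y_i^1)-\psi_2(Y_i^0)\}&=H+O(\delta^{3/2}),\end{aligned}\tag{A.4}$$

where $H=\kappa a+Ib+D\delta/2$.

**Step 3. The posterior ignores the oscillations.** We show that

$$P(\theta^j\in S)\to1,\qquad j=0,1.\tag{A.5}$$

For $j=0$ this follows from (4.1) and Markov's inequality.

For $j=1$, let $h=C\epsilon^{1/s}$ with $C$ large, so that $nh\asymp\delta^{-2}$. Obtain $Q^{(i)}$ from $Q^1$ by replacing $Q_l^1$ with the law of $(1+b)Z$ whenever $|t_l-t_i|\le h$.

Given the signs, interpolate the resulting signal linearly. It vanishes within $h/2$ of $t_i$, and it is bounded everywhere by $2\epsilon\le A(h/2)^s$. Thus $Q^{(i)}$ is a mixture of laws $P_{f,1+b}$ with $f\in\mathcal F(s,t_i)$ and $f(t_i)=0$. By (4.1), the variable $U_i=\int\tilde f(t_i)^2\,d\Pi(\tilde f,\tilde\sigma\mid Y)$ satisfies

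$$\mathbb E_{Q^{(i)}}U_i\lesssim\delta n^{-\gamma}.$$

The ratio $W_i=dQ^1/dQ^{(i)}$ is a product of $O(\delta^{-2})$ factors. Under $Q^{(i)}$ they are independent and distributed as $\lambda_l(Z)$, where

$$\lambda_l(z)=\frac1{\varphi(z)}\,\mathbb E_\xi\,\varphi\Big(z-\frac{c_l+\epsilon\xi_l\chi_l}{1+b}\Big).$$

A second-order expansion, using (S1), gives

$$|\lambda_l(z)-1|\lesssim\delta(1+z^2)e^{C\epsilon(1+|z|)}.$$

Since $\mathbb E\lambda_l(Z)=1$, for each fixed integer $p\ge2$,

$$\mathbb E\lambda_l(Z)^p\le1+C_p\delta^2.\tag{A.6}$$

Every fixed moment of $W_i$ is therefore bounded under $Q^{(i)}$, and hence also under $Q^1$. It follows that $Q^1(\max_iW_i>n^{\gamma/4})\to0$. Moreover,

$$\mathbb E_{Q^1}\{U_i\,\mathbb I(W_i\le n^{\gamma/4})\}\lesssim\delta n^{-3\gamma/4}=o(\eta).$$

Averaging over $i$ and applying Markov's inequality proves (A.5).

**Step 4. Transfer of exponential bounds.** Define

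$$L(y;x,\beta)=\log\frac{\varphi\{(y-x)/(1+\beta)\}}{(1+\beta)\varphi(y)}.$$

Let $x\in\mathbb R$, let $1+\beta$ be an admissible noise level, and put $r=|x|+|\beta|$. Taylor's formula in $(x,\beta)$, with (S1) and the boundedness of $\beta$, gives

$$\begin{aligned}|\partial_y^kL|&\lesssim(1+|y|)\,r,&&k=1,2,\\ |\partial_y^k(L-x\psi_1-\beta\psi_2)|&\lesssim(1+y^2)\,r^2,&&k=0,1,2.\end{aligned}\tag{A.7}$$

Since $\mathbb E\psi_k(Y_i^j)=O(\delta)$, we obtain $|\mathbb EL(Y_i^j;x,\beta)|\lesssim\delta^2+r^2$. By (A.6) with $p=2$, the Kullback–Leibler divergence of $Q_i^1$ from the law of $(1+b)Z$ is $O(\delta^2)$. Together these bounds yield, for the $i$th marginal $P_{\theta,i}$,

$$\mathrm{KL}(Q_i^j,P_{\theta,i})\lesssim\delta^2+r_i^2,\qquad j=0,1.\tag{A.8}$$

Let $q^j$ be the density of $Q^j$, and let $m_S=\int p_\theta\,d\Pi_S$. Restrict this integral to $S_0$, and use Jensen's inequality, (A.2) and (A.8). This gives $\mathrm{KL}(q^j,m_S)\lesssim n\eta$. The negative part of $\log(q^j/m_S)$ has $Q^j$-mean at most one. Hence, with $Q^j$-probability tending to one,

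$$m_S\ge q^je^{-n\eta\log n}.$$

Let $E$ be a measurable set of pairs $(\theta,y)$. At any $y$ satisfying the last inequality, the posterior probability of $\{\theta\in S:(\theta,y)\in E\}$ is at most

$$e^{n\eta\log n}\int\mathbb I_E(\theta,y)\frac{p_\theta(y)}{q^j(y)}\,d\Pi_S(\theta).$$

Integrating against $q^j$ and using (A.5) proves the implication

$$\sup_{\theta\in S}P_\theta\{(\theta,Y)\in E\}\lesssim e^{-2n\eta\log n}\quad\Longrightarrow\quad P\{(\theta^j,Y^j)\in E\}\to0.\tag{A.9}$$

**Step 5. Localization of the noise level.** Let $g(y)=y^2/(1+y^2)$ and $T=n^{-1}\sum_ig(Y_i)-\mathbb Eg(Z)$. Under either $Q^j$,

$$T=O_P(\delta+n^{-1/2})=o_P(\eta^{1/2}).$$

The function $g$ is Lipschitz, and $\sigma\mapsto\mathbb Eg(\sigma Z)$ has derivative bounded away from zero on the admissible range. If $\theta\in S$ and $|\beta|>\eta^{1/2}\log n$, it follows that $|\mathbb E_\theta T|\gtrsim\eta^{1/2}\log n$. Hoeffding's inequality then gives

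$$P_\theta(|T|\le\eta^{1/2})\le2e^{-c'n\eta\log^2n}.$$

By (A.9), with probability tending to one, both $\theta^0$ and $\theta^1$ lie in

$$S_1=S\cap\{|\beta|\le\eta^{1/2}\log n\}.$$

On $S_1$ we have $\sum_ir_i^2\lesssim n\eta\log^2n$.

**Step 6. Expansion of the likelihood ratio.** Define

$$\Gamma(\theta)=\sum_i\{L(Y_i^1;f(t_i),\beta)-L(Y_i^0;f(t_i),\beta)\},$$

and let $\bar\Gamma(\theta)$ be its mean for fixed $\theta$. The ratio in Lemma 1 equals $\exp\{\Gamma(\theta^0)-\Gamma(\theta^1)\}$.

Expand the remainder $L-x\psi_1-\beta\psi_2$ to second order in $\Delta_i$. By (A.3) and (A.7), it contributes $O(\delta r_i^2)$ to the mean of the $i$th summand. With (A.4), uniformly on $S_1$,

$$\begin{aligned}\bar\Gamma(\theta)&=a\sum_iw(t_i)f(t_i)+n\beta H+O\Big(\delta^{3/2}\sum_ir_i+\delta\sum_ir_i^2\Big)\\&=a\sum_iw(t_i)f(t_i)+n\beta H+o(n\delta^2).\end{aligned}\tag{A.10}$$

The draws $\theta^j$ depend on the data. We claim that, nevertheless,

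$$\Gamma(\theta^j)=\bar\Gamma(\theta^j)+o_P(n\delta^2),\qquad j=0,1.\tag{A.11}$$

Fix $j$, and choose $K$ so that $P(|Y_i^j|>K\log n)\le n^{-2}$ for all $i$. For $|y|\le K\log n$, let $G_i(y;\theta)$ be the conditional mean of the $i$th summand of $\Gamma(\theta)$ given $Y_i^j=y$. For other $y$, put $G_i=0$.

By (A.3) and (A.7), the summand is $O(\epsilon r_i\log n)$ when $|Y_i^j|\le K\log n$. A second-order expansion about $y$ gives the better bound

$$\sup_y|G_i(y;\theta)|\lesssim\delta r_i\log^2n.\tag{A.12}$$

The Cauchy–Schwarz inequality controls the truncation and gives $\sum_i\mathbb EG_i(Y_i^j;\theta)=\bar\Gamma(\theta)+O(1)$ on $S_1$.

Given $Y^j$, the draw $\theta^j$ is independent of the other data vector. Thus, conditionally on $(Y^j,\theta^j)$, the summands of $\Gamma(\theta^j)$ are independent. With probability tending to one, their total conditional variance is $O(n\delta\eta\log^4n)=o(n\delta^2)$. Since $n\delta^2\to\infty$,

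$$\Gamma(\theta^j)=\sum_iG_i(Y_i^j;\theta^j)+o_P(n\delta^2).$$

Now fix $\theta\in S_1$, and consider $\sum_iG_i(Y_i;\theta)$ under $P_\theta$. By Pinsker's inequality, (A.8) and (A.12), its mean differs from its mean under $Q^j$ by at most a constant times

$$\delta\log^2n\sum_ir_i(r_i+\delta)\lesssim n\delta\eta\log^4n.$$

The squared bounds in (A.12) sum to $O(n\delta^2\eta\log^6n)$. Hoeffding's inequality therefore gives

$$P_\theta\Big(\Big|\sum_iG_i(Y_i;\theta)-\bar\Gamma(\theta)\Big|>n\delta\eta\log^5n\Big)\le2e^{-c'n\eta\log^4n}.$$

Apply (A.9) to this event, restricted to $\theta\in S_1$. As $\eta\log^5n=o(\delta)$, this proves (A.11).

**Step 7. Conclusion.** Lemma 1 and Markov's inequality give

$$P\{\Gamma(\theta^0)-\Gamma(\theta^1)>\log n\}\le1/n.$$

Put $X=n^{-1}\sum_iw(t_i)\{f^1(t_i)-f^0(t_i)\}$. By (A.10) and (A.11),

$$aX+H(\sigma^1-\sigma^0)\ge-o_P(\delta^2).\tag{A.13}$$

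We choose $a$ and $b$ so that the true parameters violate this inequality.

Given the signs, $Y^1$ follows (2.1). Its response function can be taken as the sum of $(aw-I_{12}b)/I_{11}$ and a piecewise linear function that is $O(\epsilon)$ and vanishes to the right of $1/2+1/n$. For each fixed $s'$ and all large $n$, this function belongs to $\mathcal F(s',t)$ for every $t\in[3/4,1]$. If $a=0$, it is constant on $[3/4,1]$. The zero function, which generates $Y^0$, has both properties.

For part 2, take $a=0$ and $b=-D\delta/(4I)$. By Lemma 2, $H=D\delta/4>0$, so (A.13) gives $\sigma^1-\sigma^0\ge-o_P(\delta)$. The true noise levels differ by $b<0$. Hence, with probability tending to one,

$$\max\{|\sigma^0-1|,\ |\sigma^1-(1+b)|\}>|b|/3.$$

One of the two errors thus exceeds $|b|/3$ with probability at least $1/2-o(1)$. Bounding the average over the signs by a supremum proves part 2.

For part 1, take $b=-(\kappa a+D\delta/2)/I$, so that $H=0$. Then

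$$n^{-1}\sum_iw(t_i)c_i=C_1a+C_2\delta+o(\delta),\qquad C_1=\frac{\int w^2}{I_{11}}+\frac{\kappa^2}{I},\quad C_2=\frac{\kappa D}{2I}.$$

Here $C_1>0$, and $C_2\ne0$ by (S2) and Lemma 2. Choose $a=-C_2\delta/(2C_1)$. The true weighted difference is then $C_2\delta/2+o(\delta)$, with sign opposite to that of $a$. On the other hand, (A.13) gives $\operatorname{sign}(a)X\ge-o_P(\delta)$. Therefore

$$n^{-1}\sum_iw(t_i)\{|f^1(t_i)-c_i|+|f^0(t_i)|\}\ge|C_2|\delta/2-o_P(\delta).$$

The left side is nonnegative, and its expectation is at most $\{2+o(1)\}R_n^1(\Pi,s')$. Returning to the original units proves part 1 for $u=1$. Jensen's inequality gives every $u\ge1$. ∎

*Proof of Remark 2.* Let $\sigma_0$ be the midpoint of $\Sigma$. In Step 1, add the constraint $|\sigma-\sigma_0|\le\eta^{1/2}$ to the definition of $S$, rescale by $\sigma_0$, and take $S_0=S$. The additional hypothesis ensures that (A.5) still holds. The remaining steps are unchanged. ∎

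*Proof of Proposition 1.* Every true function used above, including those in Step 3, is $O(\epsilon)$ and has Lipschitz constant $O(n\epsilon)$. For $r<r'<s/(4s+1)$, its Hölder norm of order $r'$ is $O(\epsilon n^{r'})=o(1)$. This Hölder space embeds continuously in $B^r_{p,q}[0,1]$. ∎

### A.3. Proofs of Theorems 3 and 4

Fix a design point $t$, and let $f\in\mathcal F(s',t)$ with $s\le s'\le M$. Put $g=f+\sigma\mathbb EZ$, $g_e=\sum_ig(t_i)e(t_i)$ and $d_e=\sum_iY_ie(t_i)$.

All cells have size at least a fixed power of $n$. By Bernstein's inequality there is a $K$, independent of $B$, such that

$$\Omega=\{|d_e-g_e|\le K\sqrt{\log n}\ \text{ for all }e\}$$

has probability $1-O(n^{-4u})$. On $\Omega$ we have $|d_e|\lesssim\sqrt n$.

Consider the prior (3.4) with the likelihood $d_e\sim N(\omega_e,\nu)$, where $\sigma_-^2\le\nu\le\sigma_+^2$. The posterior of $\omega_e$ is

$$p_e\delta_0+(1-p_e)\,N\Big(\frac{nd_e}{n+\nu},\frac{n\nu}{n+\nu}\Big),$$

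and the formula for the Bayes factor gives

$$p_e\le n^{B+1}e^{-d_e^2/(4\sigma_+^2)},\qquad1-p_e\le2n^{-B}e^{d_e^2/(2\sigma_-^2)}.\tag{A.14}$$

Let $\|\cdot\|_u$ denote the $L^u$-norm under these posteriors.

**Lemma 3.** *Suppose that $t$ lies in a block of size $k$ and that $B$ is large enough. On $\Omega$, uniformly in $\nu$,*

$$\Big\|\sum_e\omega_ee(t)-g(t)\Big\|_u\lesssim\Big(\frac{\log n}{n}\Big)^{s'/(2s'+1)}+\Big(\frac{\log n}{k}\Big)^{1/2}.$$

*Proof.* The first bound in (A.14), together with $p_e\le1$, gives $p_e|d_e|^u\lesssim(\log n)^{u/2}$. Hence $\|\omega_e-g_e\|_u\lesssim\sqrt{\log n}$. If $|g_e|\le\sqrt{\log n}$, the second bound gives $1-p_e\le n^{-2u}$ for large $B$. Thus

$$\|\omega_e-g_e\|_u\lesssim\min(|g_e|,\sqrt{\log n})+n^{-1}.$$

For a wavelet vector on a cell of size $m$ containing $t$, (2.2) gives $|g_e|\le A\sqrt m\,(m/n)^{s'}$. The wavelet vectors therefore contribute at most a constant times

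$$\sum_m\min\{(m/n)^{s'},(\log n/m)^{1/2}\}+\frac{\log n}{n}\lesssim\Big(\frac{\log n}{n}\Big)^{s'/(2s'+1)},$$

where $m$ runs over the geometrically spaced sizes of the cells containing $t$. The scaling vectors contribute $O((\log n/k)^{1/2})$. Finally, the error of the polynomial projection on the finest cell is $O((n\delta)^{-s'})$, which is $O(n^{-s'/(2s'+1)})$. ∎

Exceptional events are handled as follows. Under either prior with the Gaussian likelihood, condition on the variances and on the set of nonzero coefficients. The posterior of the mean vector is then Gaussian, with mean of Euclidean norm at most $\|Y\|$ and covariance at most $\sigma_+^2$ times the identity. The conditional $u$th moment of the error at $t$ is therefore $O(1+\|Y\|^u)$. By the Cauchy–Schwarz inequality, events of probability $O(n^{-4u})$ that concern only the data and the variances contribute negligibly to the risk.

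*Proof of Theorem 4.* Apply Lemma 3 with $k=n$ and $\nu=\sigma_+^2$. ∎

*Proof of Theorem 3.* Put $k=n/N\asymp\delta^{-2}$ and $\rho=k^{-1/2}(\log n)^{11/4}$. Let $b_0$ be the block containing $t$. Call a vector of variances *good* if

$$\nu_{b_0}=\min_b\nu_b\quad\text{and}\quad|\nu_{b_0}-\sigma^2|\le\rho.$$

Given a good vector, the $\zeta_i$ vanish in block $b_0$, and $|\tilde\sigma-\sigma|\lesssim\rho$. Lemma 3 and (3.6) then give both assertions of the theorem. It remains to show that, outside a data event of probability $O(n^{-4u})$, the other vectors have posterior probability $O(n^{-4u})$.

Given the variances, the data in block $b$ have the prior law of $\sum_e\omega_ee$ plus Gaussian white noise of variance $\nu_b$, independently over blocks. Let $\ell_b(\nu_b)$ be their log marginal likelihood. The posterior weight of a vector of variances is proportional to

$$\Psi(\nu)=\prod_x(N_x!)^\Lambda\exp\Big\{\sum_b\ell_b(\nu_b)\Big\}.$$

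Let $R_b$ be the residual sum of squares in block $b$ after projection on its $O(\sqrt k)$ basis vectors. It has $k+O(\sqrt k)$ degrees of freedom. Each coefficient contributes to $\ell_b'(\nu)$ the term

$$p_e\frac{d_e^2-\nu}{2\nu^2}+(1-p_e)\frac{d_e^2-\nu-n}{2(\nu+n)^2},$$

which is $O(\log n)$ on $\Omega$ by (A.14). Hence

$$\ell_b'(\nu)=\frac{R_b-k\nu}{2\nu^2}+O(\sqrt k\log n).$$

Each $R_b/\sigma^2$ is noncentral chi-squared, so it is stochastically larger than its central version. In block $b_0$, (2.2) bounds the noncentrality by $O(k(k/n)^{2s})=O(\sqrt k)$. Thus, with probability $1-O(n^{-4u})$, for all blocks $b$ and all $\nu\in[\sigma_-^2,\sigma_+^2]$,

$$\ell_b'(\nu)\ge\frac{k(\sigma^2-\nu)}{2\nu^2}-C\sqrt k\log n,\qquad\ell_{b_0}'(\nu)\le\frac{k(\sigma^2-\nu)}{2\nu^2}+C\sqrt k\log n.\tag{A.15}$$

Assume (A.15). We claim that every vector that is not good can be changed in some number $j\ge1$ of coordinates so that $\log\Psi$ increases by at least $j\Lambda/4$.

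First suppose that some $\nu_b<\sigma^2-\rho$, or that $\nu_{b_0}>\sigma^2+\rho$. Move that coordinate towards $\sigma^2$, as far as the grid allows without crossing it. By (A.15), the log likelihood increases by at least a constant times $k\rho^2=(\log n)^{11/2}$. The log prior weight falls by at most $\Lambda\log n=(\log n)^5$. The claim holds with $j=1$.

Otherwise, $x=\min_b\nu_b$ and $y=\nu_{b_0}$ satisfy $0<y-x\le2\rho$. Put $p=N_x$, $q=N_y$ and $G=\ell_{b_0}(y)-\ell_{b_0}(x)$. By (A.15), for every block $b$,

$$\ell_b(y)-\ell_b(x)\ge G-O(\rho\sqrt k\log n)=G-o(\Lambda).$$

Moving block $b_0$ from $y$ to $x$ changes $\log\Psi$ by

$$G_1=\Lambda\log\frac{p+1}{q}-G.$$

Moving instead all $p$ blocks at $x$ to $y$ changes it by

$$G_2\ge\Lambda\log\binom{p+q}{p}+p\{G-o(\Lambda)\}.$$

Since $\binom{p+q}{p}\ge q^p/p!\ge\{2q/(p+1)\}^p$, we get

$$G_1+G_2/p\ge\Lambda\log2-o(\Lambda).$$

Hence $G_1\ge\Lambda/4$ or $G_2\ge p\Lambda/4$. This proves the claim.

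At most $n^{2j}$ vectors differ from a given vector in exactly $j$ coordinates. The vectors that are not good therefore have posterior probability at most

$$\sum_{j\ge1}n^{2j}e^{-j\Lambda/4},$$

which is smaller than any power of $1/n$. ∎

### A.4. Proofs of the corollaries

Spatial adaptation with $u\ge2$ implies (4.1) for $s=s_1$, by Jensen's inequality. Moreover,

$$\frac{s_2}{2s_2+1}>\frac{2s_1}{4s_1+1}\quad\text{if and only if}\quad s_2>2s_1.$$

Corollary 1 and the necessity in Corollary 2 now follow from part 1 of Theorem 2. For sufficiency, take $s=s_1$ and $M\ge s_2$. Use Theorem 3 when $s_2\le2s_1$. Use Theorem 4 when $\mu=0$, in which case the working likelihood is the true one. ∎
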